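# Seeded adaptive path sampling and the optimal tradeoff between iterations and sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive path sampling estimates a log normalizing function from joint draws of a parameter and a continuous index, reweighting the index between iterations. The error bound of Yao, Cademartori, Vehtari, and Gelman (2025) covers one iteration and requires a sample size exponential in the range $B$ of the log marginal density. We determine how much of this cost adaptation can remove. With $K$ iterations and curvature at most $L$, the sample size needed per iteration is $\exp\{\Theta(\min(B/K,\,L/K^4))\}$, up to polynomial factors. A new algorithm attains this rate under the same regularity assumptions, with no error floor and with exponentially small failure probability. The lower bound holds for every adaptive reweighting rule. We also analyze the original adaptive iteration, for which the curvature term is $L/K^2$.

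## 1. Introduction

Marginal density estimation and continuous tempering both require a log normalizing function $\zeta(\lambda)$ over a whole interval, including regions that a sampler rarely visits. The continuous adaptive path sampling (CAPS) algorithm of Yao et al. (2025) repeatedly estimates $\zeta$ and uses the estimate to flatten the marginal of $\lambda$. Their Theorem 1 states that, after one iteration with $S$ independent draws,

$$
\Pr\Big(\sup_\lambda|\hat\zeta(\lambda)-\zeta(\lambda)|\ge\epsilon\Big)\le C\left(\frac{S^2}{\sqrt{\epsilon'}}\Big[1-c\,p_{\min}\sqrt{\epsilon'/S^{1+\delta}}\Big]^S+\frac{\epsilon'}{S^\delta}\right). \tag{1}
$$

Here $0<\delta<1$, $p_{\min}$ is the minimum marginal density, and $\epsilon'=\epsilon-\gamma>0$ for a smoothing error $\gamma$. This guarantee has two limitations:

1. The first term is not small until $S$ exceeds order $p_{\min}^{-2}$. Adaptation is meant to remove this bottleneck, but (1) does not cover a second iteration.
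2. Errors below $\gamma$ are not controlled, and the bound decays more slowly than $1/S$.

We remove both limitations. Theorem 1 below gives an exponential bound for any number $K\ge2$ of iterations. The role of $\log(1/p_{\min})$ is taken by

$$
H=\min\left(\frac BK,\ \frac L{K^4}\right), \tag{2}
$$

where $B$ bounds the range of $\zeta$ and $L$ bounds $|\zeta''|$. Theorem 2 shows that no reweighting rule can improve $H$ by more than a constant factor.

The fourth power has a simple explanation. A batch of $S$ draws can correct an error of order $\log S$ in the log weights. Linear extrapolation makes an error of this size over a distance $1/n$, where $n=\sqrt{L/\log S}$. An algorithm that expands a single explored region therefore takes about $n$ iterations, and we prove that this is the worst-case behavior of CAPS. Our algorithm first spends $O(m)$ iterations learning $\zeta$ at $m$ seed locations and then expands from all of them together. The total, $O(m+n/m)$, is of order $\sqrt n$ at the best $m$.

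### 1.1. Previous work

Path sampling was developed by Gelman and Meng (1998), and (1) is the closest earlier result. For a fixed sampling density, Lewbel and Schennach (2007) prove root-$S$ asymptotic normality of an ordered-data estimator of an integrated regression function. Our Proposition 1 is a uniform, finite-sample bound of this kind. Patel, Campbell, and Bouchard-Côté (2026) obtain limit theorems for annealing with Markov kernels along a prescribed schedule.

Harris et al. (2026) and Guo et al. (2026) study samples and adaptive rounds for Gibbs partition functions, the latter with matching lower bounds over a broad parameter range. Their algorithms choose the temperature of each draw, so the difficulty of reaching a value of $\lambda$ does not arise. For the related adaptive biasing force method, Lelièvre, Rousset, and Stoltz (2008) prove convergence of the mean-field dynamics. To our knowledge, the tradeoff (2) and the finite-sample analysis of the CAPS iteration are new.

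Several of our components are borrowed. The flattening step is the histogram update of adaptive umbrella and multicanonical sampling (Mezei, 1987; Berg and Neuhaus, 1992), where extrapolating weights is also common practice. The final estimator uses the identity of Zhang and Ma (2012), who also derive the window width $1/\sigma$ heuristically, with $\sigma$ the standard deviation of the score. We combine it with median amplification (Jerrum, Valiant, and Vazirani, 1986). The testing argument in Appendix C.2 and the stacks of pre-drawn samples in Appendix D are standard in bandit theory (Lattimore and Szepesvári, 2020).

### 1.2. Outline

Section 2 defines the sampling model, and Section 3 gives the new algorithm. Section 4 states the upper and lower bounds. Section 5 works through an example on which CAPS is slow, and Section 6 discusses limitations. The main proofs are in the appendices.

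## 2. Estimates of the normalizing function

Rescale the index interval to $[0,1]$. For unnormalized densities $q(\theta;\lambda)$, put

$$
z(\lambda)=\int q(\theta;\lambda)\,d\theta,\qquad \zeta(\lambda)=\log\frac{z(\lambda)}{z(0)},\qquad Y=\frac{\partial}{\partial\lambda}\log q(\theta;\lambda).
$$

We call $Y$ the score. The path sampling identity is $\mathrm E(Y\mid\lambda)=\zeta'(\lambda)$. From here on, $\|\cdot\|$ is the supremum norm, and $c,C>0$ are absolute constants that may change between occurrences.

**Adaptive schemes.** A *scheme* runs for at most $K$ iterations. At iteration $k$ it chooses a bounded measurable weight $w_k(\lambda)\ge0$ with positive integral, using earlier observations and any independent randomness. It then observes $(\lambda,Y)$ for $S$ independent draws from the joint density proportional to $q(\theta;\lambda)w_k(\lambda)$. The marginal of $\lambda$ is proportional to $w_ke^\zeta$, and the conditional law of $Y$ does not depend on $w_k$. These are the matched distributions of Yao et al. At the end, the scheme returns an estimate $\hat\zeta$.

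**One-shot path sampling.** Given a set $\mathcal C$ of draws, let $\Pi$ denote linear interpolation between their $\lambda$ values, extended as a constant beyond the extreme points. The one-shot estimate is

$$
\hat\zeta(\lambda)=\int_0^\lambda(\Pi Y)(t)\,dt. \tag{3}
$$

Its increments between sample points are the trapezoid sums of Yao et al., so (3) is a continuously differentiable interpolation of their estimator.

**CAPS.** Start from $w_1=1$. Let $\hat\zeta_k$ be (3) computed from the set $\mathcal C_k$ of all draws in the first $k$ iterations, and set $w_{k+1}=e^{-\hat\zeta_k}$. This is Algorithm 1 of Yao et al. with a uniform target and with (3) as the smoothing step.

## 3. Seeded adaptive path sampling

The algorithm takes as inputs an accuracy $\epsilon$ and bounds $B$, $L$, and $\sigma^2$ on the range of $\zeta$, on $|\zeta''|$, and on $\mathrm{Var}(Y\mid\lambda)$.

### 3.1. Controlling the marginal

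For an integer $m$ chosen below, let $d=\lceil2L/m^2\rceil$ and $N=m^2d+1$. Divide $[0,1]$ into equal cells $I_0,\dots,I_{N-1}$, and define the unknown quantities

$$
x_i=\log\int_{I_i}e^\zeta-\log\int_{I_0}e^\zeta .
$$

We maintain upper estimates $u_i$ of the $x_i$, with $u_0=x_0=0$. Given $h>0$, put $\tau=e^{-h-2}/N$. We use three operations on a set $A\subseteq\{1,\dots,N-1\}$.

**Query$(A,b)$.** Run one iteration with weight $1$ on $I_0$, weight $e^{-b_i}$ on $I_i$ for $i\in A$, and weight zero elsewhere. Record the fraction $f_i$ of draws in each cell.

**Flatten$(A)$.** Run Query$(A,u)$, and for each $i\in A$ set

$$
u_i\leftarrow u_i+1+\log\frac{\max(f_i,\tau)}{\max(f_0,\tau)}.
$$

**Sweep$(A,G)$.** Put $\Delta=G/m$ and $s=1$, and work on a copy of $A$. While $A\ne\emptyset$ and $s<m$, run Query$(A,u-s\Delta)$ and find a most frequent cell.

- If it is cell $0$, increase $s$ by one.
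- If it is cell $i\in A$, set $u_i\leftarrow u_i-(s-1)\Delta+1$ and remove $i$ from $A$.

On exit, apply the same update to all cells remaining in $A$.

**Algorithm 1: Seeded adaptation**

Initialize $u_i=B$ for $i\ge1$. If $K<52$ or $B/K\le L/K^4$, take $m=1$ and $h=6B/K$, and run Flatten$(\{1,\dots,N-1\})$ a total of $\lfloor K/2\rfloor$ times. Otherwise take

$$
m=\min\{\lfloor K/26\rfloor,\lceil2L^{1/4}\rceil\},\qquad a=L/m^4,\qquad h=2a+14,
$$

and perform the following steps.

1. *Seed.* Let $A=\{jd:1\le j\le m^2,\ j\equiv0\text{ or }1\pmod m\}$ and $G=2B$. Four times, run Sweep$(A,G)$ and set $G\leftarrow G/m+2$. Then run Flatten$(A)$.
2. *Expand.* For $t=2,\dots,m-1$, let $A=\{jd:1\le j\le m^2,\ j\equiv t\pmod m\}$. Set $u_i\leftarrow2u_{i-d}-u_{i-2d}+a+6$ for $i\in A$, and run Flatten$(A)$.
3. *Fill.* For every $i$ not divisible by $d$, set $u_i$ to $a+2$ plus the linear interpolation of $u$ between the adjacent multiples of $d$. Flatten all these cells together.

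In either case, return the weight $w$ equal to $e^{-u_i}$ on $I_i$.

### 3.2. Estimating the normalizing function

Use the weight $w$ for $\lceil K/2\rceil$ further iterations, obtaining $n=S\lceil K/2\rceil$ draws. Divide $[0,1]$ into $M=\lceil\sigma\rceil$ equal blocks. In each block $D$, split the $n_D$ draws, in order of arrival, into groups of size

$$
g=\left\lceil\frac{10^6}{M^2}\Big(\frac{\sigma^2}{\epsilon^2}+\frac L\epsilon\Big)\right\rceil,
$$

leaving any remainder ungrouped. Compute (3) from each group, integrating from the left endpoint of $D$. Let $\hat s_D$ be the pointwise median of these functions, and put

$$
\tilde\zeta(\lambda)=\hat s_D(\lambda)+\log\frac{n_D}n-\log\int_Dwe^{\hat s_D},\qquad\lambda\in D. \tag{4}
$$

Return $\hat\zeta=\tilde\zeta-\tilde\zeta(0)$. If some block has no complete group, return zero.

## 4. Error bounds and convergence

Our main result bounds the error of the whole adaptive procedure.

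**Theorem 1.** *Let $1\le B\le L$ and $\sigma>0$, and suppose that:*

1. *$\mathrm E(Y\mid\lambda)=\zeta'(\lambda)$, and $\zeta$ is twice continuously differentiable with $\|\zeta''\|\le L$.*
2. *$\mathrm{Var}(Y\mid\lambda)\le\sigma^2$ for all $\lambda$.*
3. *$\max\zeta-\min\zeta\le B$.*

*Put $H=\min(B/K,L/K^4)$ and $v=\min(\sigma,\sigma^2)$. For all $K\ge2$, $S\ge1$, and $\epsilon\in(0,1]$, the scheme of Section 3 satisfies*

$$
\Pr(\|\hat\zeta-\zeta\|\ge\epsilon)\le CKL\exp\Big(-\frac{cSe^{-CH}}L\Big)+C(1+\sigma)\exp\Big(-\frac{cKS\epsilon^2}{v+L\epsilon}\Big). \tag{5}
$$

Write $\mathcal M(B,L,\sigma)$ for the class of families satisfying assumptions 1–3. By compactness, every family covered by (1) belongs to such a class. The next theorem shows that both $H$ and $v$ are of optimal order.

**Theorem 2.** *Let $B,L,\sigma$ be as above, and fix any scheme with $K,S\ge1$.*

*(a) For some family in $\mathcal M(B,L,\sigma)$,*

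$$
\Pr(\|\hat\zeta-\zeta\|\ge cH)\ge0.9-100K^2Se^{-cH}.
$$

*(b) If $0<\epsilon\le c\min(1,L/\sigma^2)$, then for some family in $\mathcal M(B,L,\sigma)$,*

$$
\Pr(\|\hat\zeta-\zeta\|\ge\epsilon)\ge\tfrac14\exp(-CKS\epsilon^2/v).
$$

Together, the theorems determine the number of iterations needed.

**Corollary 1.** *Suppose $S\ge C_1\{L(1+\sigma)\}^3$, for a sufficiently large absolute constant $C_1$. The least $K$ for which some scheme has $\Pr(\|\hat\zeta-\zeta\|\ge1)\le1/4$ throughout $\mathcal M(B,L,\sigma)$ is, up to absolute constant factors,*

$$
1+\min\left\{\frac B{\log S},\ \Big(\frac L{\log S}\Big)^{1/4}\right\}.
$$

*Proof.* Call the minimum $\mu$. Taking $K=\lceil C'(1+\mu)\rceil$ with $C'$ large gives $CH\le\frac12\log S$ and $K=O(L)$. Both terms of (5) are then at most $1/8$ when $C_1$ is large. Conversely, if $K\le c'\mu$ with $c'$ small, then $cH\ge2\log S\ge1$ and $K\le L$. Theorem 2(a) gives failure probability at least $0.9-100L^2/S>1/4$. □

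We also obtain bounds for the original method. The first concerns a single iteration.

**Proposition 1.** *Suppose assumptions 1 and 2 hold, for any $L,\sigma\ge0$. If (3) is computed from $S$ independent draws whose marginal density is at least $\rho>0$, then*

$$
\mathrm E\|\hat\zeta-\zeta\|^2\le\frac{64\sigma^2}{\rho S}+\frac{16L^2}{(\rho S)^2}.
$$

By Markov's inequality, this reaches the endpoint $\delta=1$, $\gamma=0$ of the rate in (1). Any further smoothing that moves the estimate by at most $\gamma$ replaces $\epsilon$ by $\epsilon-\gamma$.

The second bound concerns the full CAPS iteration, including its reuse of earlier draws.

**Theorem 3.** *For a family in $\mathcal M(B,L,\sigma)$, suppose $K\ge8$ and $K^2\log S\ge1440L$. Then, for $\epsilon\in(0,1]$, CAPS satisfies*

$$
\Pr(\|\hat\zeta_K-\zeta\|\ge\epsilon)\le\frac{C\sigma^2}{K\log^2S}+\frac{CKL(1+\sigma)}{\epsilon S^{1/72}}. \tag{6}
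$$

**Remarks**

1. The mean value theorem gives $\|\zeta'\|\le B+L\le2L$. The density $p\propto e^\zeta$ therefore has maximum between $1$ and $2eL$, so the range of $\zeta$ lies between $\log(1/p_{\min})$ and $\log(2eL/p_{\min})$. The term $B/K$ thus replaces $p_{\min}$ by roughly $p_{\min}^{C/K}$. Once $K\ge L^{1/4}$, the exponential cost disappears.
2. For a fixed family, $K$, and $\epsilon$, the bound (5) is exponentially small in $S$, although the score is only assumed to have two moments. For large $\sigma$, the variance factor is $\sigma$ in place of the usual $\sigma^2$, because (4) also uses the sampled frequencies.
3. We have not optimized the exponent $1/72$. The point of (6) is that polynomially many draws suffice for CAPS. Once $\|\hat\zeta_K-\zeta\|<1$, the next marginal is at least $e^{-2}$, and Proposition 1 gives a root-$S$ estimate from one fresh batch.

## 5. Gaussian example: Comparing numbers of iterations

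Let $\varphi$ be the standard normal density, and take $q(\theta;\lambda)=e^{-L\lambda^2/2}\varphi(\theta)$ with $L\ge16$. This family lies in $\mathcal M(L,L,\sigma)$ for every $\sigma>0$, and its score is exactly $-L\lambda$.

Let $y_k$ be the largest $\lambda$ sampled by CAPS in its first $k$ iterations, with $y_0=0$. To the right of $y_k$, the next marginal is proportional to $e^{-L(\lambda-y_k)^2/2}$. Since $(s+t)^2\ge s^2+t^2$ for $s,t\ge0$, a new draw exceeds $y_k+t$ with probability at most $e^{-Lt^2/2}$. Taking $t=1/(2K)$ gives $\Pr(y_K>1/2)\le KSe^{-L/(8K^2)}$.

If $y_K\le1/2$, then $\zeta-\hat\zeta_K$ falls by at least $L/8$ over $[y_K,1]$. Hence

$$
\Pr(\|\hat\zeta_K-\zeta\|\ge L/16)\ge1-KSe^{-L/(8K^2)}.
$$

Now fix $\sigma$, take $B=L$, and let $S$ be a sufficiently large power of $L$. This example and Theorem 3 show that CAPS with the smoother (3) needs $\Theta(\sqrt{L/\log S})$ iterations in the worst case. By Corollary 1, the optimal number is the square root of this.

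## 6. Discussion

### 6.1. The sampling model

As in (1), draws within an iteration are independent. Algorithm 1 uses discontinuous weights with disconnected supports, which a local Markov chain would not handle directly. It establishes what reweighting can achieve in this model, and we make no claim about its mixing time. The lower bounds apply to schemes that sample one joint distribution per iteration and observe $(\lambda,Y)$. They do not restrict methods that also sample conditionally at chosen values of $\lambda$ or use other information about $q$.

### 6.2. Remaining gaps

The constants multiplying $H$ in the upper and lower bounds differ, and the polynomial factors are not matched. We have not shown that the term $L\epsilon$ in (5) is necessary, although it changes the exponent only by a constant factor when $\epsilon\le v/L$. Algorithm 1 also needs bounds on the model constants, which the CAPS update does not.

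## Appendix A. Proof of Proposition 1

Write $\xi=Y-\zeta'(\lambda)$ for the score noise, so that

$$
\hat\zeta(\lambda)-\zeta(\lambda)=\int_0^\lambda(\Pi\zeta'-\zeta')+\int_0^\lambda\Pi\xi .
$$

Between consecutive sample points $t_1<t_2$, the Lipschitz property bounds $|\Pi\zeta'-\zeta'|(t)$ by $2L(t-t_1)(t_2-t)/(t_2-t_1)$. Beyond the extreme points, the bound is $L$ times the distance to the sample. Thus, everywhere,

$$
|\Pi\zeta'-\zeta'|(t)\le2L\operatorname{dist}(t,\mathcal C). \tag{7}
$$

The sample divides $[0,1]$ into $S+1$ gaps. Let $Q$ be the sum of their squared lengths. By (7), the first integral is at most $LQ$ in absolute value.

We have $Q=\int_0^1\ell(t)\,dt$, where $\ell(t)$ is the length of the gap containing $t$. The distance from $t$ to a given end of that gap exceeds $y$ with probability at most $e^{-\rho Sy}$. Hence

$$
\mathrm EQ\le\frac2{\rho S},\qquad \mathrm EQ^2\le\int_0^1\mathrm E\,\ell(t)^2\,dt\le\frac8{(\rho S)^2}. \tag{8}
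$$

Condition on the sample locations and index them in increasing order. Write $\Pi\xi=\sum_i\xi_i\phi_i$, where the $\phi_i\ge0$ are the interpolation basis functions, and put $\omega_i=\int\phi_i$. Each $\omega_i$ receives shares of two gaps, and the shares of each gap sum to its length. So $\sum_i\omega_i^2\le2Q$.

Basis functions whose indices have the same parity do not overlap. For either parity, $\sum_i\xi_i\int_0^\lambda\phi_i$ therefore lies between two consecutive partial sums of $\sum_i\omega_i\xi_i$. Doob's $L^2$ inequality, applied to each parity, gives

$$
\mathrm E\Big(\sup_\lambda\Big|\int_0^\lambda\Pi\xi\Big|^2\ \Big|\ \text{locations}\Big)\le8\sigma^2\sum_i\omega_i^2\le16\sigma^2Q.
$$

Thus $\mathrm E\|\hat\zeta-\zeta\|^2\le32\sigma^2\mathrm EQ+2L^2\mathrm EQ^2$, and (8) completes the proof. □

## Appendix B. Proof of Theorem 1

In both branches of Algorithm 1 we have $2L\le N\le12L$ and $h\le C(1+H)$. For $K<52$, the second inequality uses $B/K\le52^3L/K^4$.

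Since $\|\zeta'\|\le2L$, the function $\zeta$ varies by at most one on each cell. With $c_0=\log(N\int_{I_0}e^\zeta)$, it follows that

$$
|\zeta(\lambda)-c_0-x_i|\le1\qquad(\lambda\in I_i). \tag{9}
$$

### B.1. The basic operations

In Query$(A,b)$, the cell probabilities satisfy $P_i=P_0e^{x_i-b_i}$ for $i\in A$. Call the query *accurate* if

$$
|f_i-P_i|\le\tfrac14\max(P_i,\tau)\quad\text{for every }i.
$$

Conditional on the past, Bernstein's inequality shows that a query is inaccurate with probability at most $2Ne^{-S\tau/35}$.

There are $2m$ seed cells, so each sweep uses at most $3m$ queries. The seeded branch therefore uses at most $12m+1+(m-2)+1=13m\le\lfloor K/2\rfloor$ queries. In either branch, the probability of any inaccurate query is bounded by the first term of (5). Assume from now on that all queries are accurate.

Call $u_i-x_i$ the *excess* of cell $i$, and call the cell *settled* if its excess lies in $[0,2]$.

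**Lemma 1.** *If all excesses in $A$ lie in $[0,G]$, then after Flatten$(A)$ they lie in $[0,\max(2,G-h)]$.*

*Proof.* Nonnegative excesses give $P_0\ge1/N\ge\tau$. By accuracy, $\max(f_i,\tau)/\max(P_i,\tau)\in[3/4,5/4]$ for every cell. The new excess is therefore

$$
\max\{0,\ u_i-x_i+\log(\tau/P_0)\}+1+\eta_i,\qquad|\eta_i|\le\log(5/3)<1.
$$

The claim follows from $\log(\tau/P_0)\le-h-2$. □

**Lemma 2.** *If all excesses in $A$ lie in $[0,G]$, then after Sweep$(A,G)$ they lie in $[0,G/m+2]$.*

*Proof.* In any query, the largest cell probability $P_{\max}$ is at least $1/N\ge\tau$. A most frequent cell has frequency at least $3P_{\max}/4$, and hence probability at least $P_{\max}/2$.

Let $u$ denote the values before the sweep. Every cell still in $A$ satisfies

$$
x_i\le u_i-(s-1)\Delta+1.
$$

This holds initially. It is preserved when $s$ increases, because in that query $P_i\le2P_0$, so $x_i\le u_i-s\Delta+\log2$. The updated excesses are therefore nonnegative.

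A cell removed at level $s$ has $P_i\ge P_0/2$, so $x_i\ge u_i-s\Delta-1$. A cell remaining at $s=m$ has $x_i\ge u_i-m\Delta$ by hypothesis. In both cases the new excess is at most $\Delta+2$. □

### B.2. All cells become settled

Since $|x_i|\le B$, the initial excesses lie in $[0,2B]$. In the first branch, $\lfloor K/2\rfloor h\ge2B$, so Lemma 1 settles every cell.

In the seeded branch $m\ge2$. By Lemma 2, four sweeps leave the seeds with excess at most

$$
2B/m^4+2(1+m^{-1}+m^{-2}+m^{-3})\le2a+4\le h.
$$

One flattening step settles them.

The midpoints of cells $i$ and $i-d$ are less than $1/m^2$ apart. By (9) and $\|\zeta''\|\le L$,

$$
|x_i-2x_{i-d}+x_{i-2d}|\le a+4.
$$

If cells $i-d$ and $i-2d$ are settled, the prediction in step 2 therefore has excess in $[0,2a+14]=[0,h]$. Lemma 1 and induction on $t$ show that every multiple of $d$ is settled.

Similarly, linear interpolation of $x$ between adjacent multiples of $d$ has error at most $a+2$. The predictions in step 3 thus have excess in $[0,2a+6]$, and the last flattening step settles the remaining cells.

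By (9), $\zeta+\log w-c_0$ now takes values in $[-3,1]$. The marginal under $w$ therefore varies by a factor of at most $e^4$.

### B.3. The final estimate

Condition on such a $w$ and on which block contains each of the $n$ draws. Let $s_D$ be $\zeta$ minus its value at the left endpoint of $D$.

After rescaling $D$ to unit length, the conditional density is at least $e^{-4}$, the score variance is at most $\sigma^2/M^2$, and the curvature is at most $L/M^2$. By Proposition 1, Markov's inequality, and the choice of $g$, each group estimates $s_D$ with uniform error below $\epsilon/8$ with probability at least $3/4$. The groups are independent, and the median has error below $\epsilon/8$ whenever more than half of them do. Hoeffding's inequality gives

$$
\Pr\Big(\sup_D|\hat s_D-s_D|\ge\epsilon/8\ \Big|\ n_D\Big)\le\exp(-\lfloor n_D/g\rfloor/8), \tag{10}
$$

where a block without a complete group counts as a failure.

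The probability of block $D$ is $P_D\ge e^{-4}/M$. If $M\ge2$, then $M\le2v$, and Chernoff's inequality shows that

$$
|\log\{n_D/(nP_D)\}|<\epsilon/8 \tag{11}
$$

except with probability $2e^{-cn\epsilon^2/v}$. If $M=1$, then (11) always holds.

Since $M\le1+v$, $\sigma^2/M\le v$, and $L/\epsilon\ge1$, we have $Mg\le C(v+L\epsilon)/\epsilon^2$. On (11), the right side of (10) is therefore at most $C\exp\{-cn\epsilon^2/(v+L\epsilon)\}$. A union bound over the $M\le1+\sigma$ blocks gives the second term of (5).

Finally, for $\lambda\in D$ we have the exact identity

$$
s_D(\lambda)+\log P_D-\log\int_Dwe^{s_D}=\zeta(\lambda)-\log\int_0^1we^\zeta .
$$

Outside the failure events, each term of (4) is within $\epsilon/8$ of its counterpart on the left. Subtracting the value at zero gives $\|\hat\zeta-\zeta\|\le3\epsilon/4$. □

## Appendix C. Proof of Theorem 2

Any twice continuously differentiable $\zeta$ with $\zeta(0)=0$ is realized by

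$$
q(\theta;\lambda)=e^{\zeta(\lambda)}\varphi(\theta-\sigma\lambda),
$$

for which $Y\mid\lambda$ is normal with mean $\zeta'(\lambda)$ and variance $\sigma^2$. We use these families throughout.

### C.1. The cost of adaptation

We construct a function with many wells of hidden depths, and show that an iteration reveals at most two depths on average.

**Construction.** Put

$$
m=100K,\qquad h=\min\{B/m,\ L/(24m^4)\}\ge cH.
$$

Divide $[0,1]$ into $m$ equal *wells* $D_1,\dots,D_m$, and divide each well into $2m$ equal pieces. On each well, let $\Psi$ start at zero, rise by one on each of the first $m$ pieces, and fall by one on each of the last $m$. Every rise or fall is a rescaled copy of $10t^3-15t^4+6t^5$ on $[0,1]$. Then $\|\Psi''\|\le24m^4$, and $\Psi'=\Psi''=0$ wherever $\Psi$ is an integer.

For $X\in\{0,\dots,m\}^m$, define

$$
\zeta_X=-h\min(\Psi,X_j)\quad\text{on }D_j .
$$

These functions are twice continuously differentiable and give families in $\mathcal M(B,L,\sigma)$. Any two of them differ by at least $h$ at the center of some well. An estimate with error below $h/2$ thus determines $X$, and it suffices to bound the success probability of an arbitrary guess $\hat X$.

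For each well $j$ and each $\ell\in\{0,\dots,m-1\}$, toss an independent coin $(j,\ell)$ with heads probability $1/m$. Let $X_j$ be the first $\ell$ showing heads, or $m$ if there is none.

**A surrogate experiment.** We generate data for the scheme while inspecting only some of the coins. A well is *solved* once a head has been found in it. When the scheme chooses a weight $w$, assign coin $(j,\ell)$ the value

$$
W_{j\ell}=e^{-h\ell}\int_{D_j\cap\{\Psi>\ell\}}w.
$$

This is the unnormalized mass of the flat floor of well $j$ when $X_j=\ell$. The sets of integration are nested, so

$$
W_{j,\ell+1}\le e^{-h}W_{j\ell}. \tag{12}
$$

The iteration proceeds as follows.

1. List the uninspected coins of unsolved wells in decreasing order of value, breaking ties by increasing $\ell$ and then $j$. Inspect them in this order until a head appears or the list ends.
2. If a head appears, with value $W^*$, also inspect every remaining listed coin of value greater than $e^{-h}W^*$.
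3. Put $X'_j=X_j$ for solved wells and $X'_j=m$ otherwise. Give the scheme $S$ draws generated from $\zeta_{X'}$ with weight $w$.

Within each well, coins are inspected in increasing order of $\ell$. A head therefore identifies $X_j$, and the data depend on the coins only through those inspected. Conditional on the history, the uninspected coins remain independent with heads probability $1/m$.

By (12), step 2 inspects at most one coin per well. Each iteration thus solves at most $1+m\cdot m^{-1}=2$ wells in expectation.

**Comparison with the true experiment.** Fix all the coins and the history up to an iteration. If step 1 finds no head, then $X'=X$. Otherwise, let $F$ be the union of the floors $D_j\cap\{\Psi>X_j\}$ over wells still unsolved after step 2. Each nonempty such floor corresponds to a listed coin that was not inspected, so

$$
\int_Fwe^{\zeta_X}\le me^{-h}W^*\le me^{-h}\int_0^1we^{\zeta_X}.
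$$

The last inequality holds because $W^*$ is the mass of an actual floor.

Outside $F$, the functions $\zeta_X$ and $\zeta_{X'}$ agree, as do their derivatives. Also $\zeta_{X'}\le\zeta_X$ everywhere. So outside $F$, the normalized surrogate density of $(\lambda,Y)$ is at least the true density, and the total variation distance is at most $me^{-h}$ per draw. Coupling successive draws, with the same coins and the same internal randomness, makes the two experiments agree except with probability $KSme^{-h}$.

**The surrogate experiment does not identify $X$.** Let $X'$ now denote the final surrogate vector. A correct guess $\hat X\ne X'$ must specify an uninspected coin that shows heads. This has probability at most $1/m\le0.01$.

If $X'=X$, then either more than $m/2$ wells were solved, or at most $m/2$ wells have $X_j<m$. The first event has probability at most $4K/m=0.04$, by Markov's inequality. Since $\Pr(X_j<m)\ge1-e^{-1}>0.63$, Hoeffding's inequality bounds the second by $e^{-2m(0.13)^2}<0.04$.

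In the true experiment, it follows that $\Pr(\hat X=X)\le0.1+100K^2Se^{-h}$. This is an average over $X$, so the same bound holds for some fixed $X$. This proves (a). □

### C.2. The cost of accuracy

Put $M=\lceil\sigma\rceil$. Fix a smooth function $\psi$ supported in $(0,1)$ with $0\le\psi\le1$ and maximum one. We compare $\zeta=0$ with the alternatives

$$
\zeta_j(\lambda)=2\epsilon\,\psi(M\lambda-j+1),\qquad j=1,\dots,M.
$$

The restriction on $\epsilon$ places all of these in the class and ensures $\zeta_j\le1$.

For any weight $w$, let $\mathrm E_w$ denote expectation under the density proportional to $w$. The Kullback–Leibler divergence from the null to alternative $j$, for one draw, is

$$
\log\mathrm E_we^{\zeta_j}-\mathrm E_w\zeta_j+\frac{\mathrm E_w(\zeta_j')^2}{2\sigma^2}\le\mathrm E_w\Big(\zeta_j^2+\frac{(\zeta_j')^2}{2\sigma^2}\Big).
$$

The $\zeta_j$ have disjoint supports, so these bounds sum over $j$ to at most $C\epsilon^2(1+M^2/\sigma^2)$, whatever $w$ is. By the chain rule, for some $j$ the divergence between the complete experiments is at most

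$$
CKS\epsilon^2(1/M+M/\sigma^2)\le CKS\epsilon^2/v.
$$

The Bretagnolle–Huber inequality states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $A=\{\|\hat\zeta\|<\epsilon\}$. On $A$ we have $\|\hat\zeta-\zeta_j\|>\epsilon$, which proves (b). □

## Appendix D. Proof of Theorem 3

The quadrature weights of earlier draws depend on their own noise through later sampling, so Proposition 1 does not apply. We first bound the noise uniformly over well-sampled regions, and then show that these regions grow to cover $[0,1]$.

We may assume $S^{1/72}\ge CKL(1+\sigma)$ with $C$ large, since otherwise (6) is trivial. Set

$$
\beta=1/\lceil S^{8/9}\rceil,\qquad\kappa=2S^{2/3}\beta,\qquad h=\tfrac1{18}\log S,\qquad n_0=\lfloor S^{1/18}/12\rfloor .
$$

Then $\kappa\le1$, $\beta\le1/K$, $h\ge2$, $2L\le S^{2/3}$, and $\beta e^{-h-\kappa}\ge2n_0/S$.

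Let $r_k=\zeta-\hat\zeta_k$, with $r_0=\zeta$. The marginal in iteration $k+1$ is $p_{k+1}\propto e^{r_k}$. Write $\Pi_k$ for interpolation on $\mathcal C_k$, and put $\Xi(t)=\max_{1\le k\le K}|\Pi_k\xi(t)|$. By (7), for $k\ge1$,

$$
|r_k'(t)|\le2L\operatorname{dist}(t,\mathcal C_k)+\Xi(t). \tag{13}
$$

For fixed $t$, each $\Pi_k\xi(t)$ is a convex combination of noises at points that are nearest to $t$, on the left or right, within their own batch. There are at most $2K$ such points. Each of these noises has second moment at most $\sigma^2$, conditional on earlier batches and the locations in its own batch. Hence

$$
\mathrm E\,\Xi(t)^2\le2K\sigma^2. \tag{14}
$$

Divide $[0,1]$ into bins of length $\beta$. Let $F_k$ be the union of the bins containing at least $n_0$ points of $\mathcal C_k$. Let $\mathcal G$ be the event that:

- all noises satisfy $|\xi|\le S^{2/3}$;
- in every iteration, each bin of probability at least $2n_0/S$ receives at least $n_0$ draws.

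The inequalities of Chebyshev and Chernoff give

$$
\Pr(\mathcal G^c)\le K\sigma^2S^{-1/3}+KSe^{-n_0/4}\le CK(1+\sigma)S^{-1/72}. \tag{15}
$$

On $\mathcal G$ we have $\|r_k'\|\le2S^{2/3}$ for all $k\ge0$, so every $r_k$ varies by at most $\kappa$ on each bin.

### D.1. Noise in well-sampled regions

Give each bin $J$ an infinite stack of independent pairs $(\lambda,\xi)$, with $\lambda$ uniform on $J$ and $\xi$ drawn from its conditional law. If $\log p_k$ varies by at most $\kappa$ on every bin, then its conditional density on each bin is at least $e^{-\kappa}/\beta$. In that case we can generate each draw as follows. Choose its bin according to $p_k$. With probability $e^{-\kappa}$, take the next unused pair from that bin's stack. Otherwise, draw from the residual distribution and call the draw *exceptional*. If the variation condition fails, which does not happen on $\mathcal G$, draw directly from $p_k$. This construction has the same law as CAPS.

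Let $\mathcal B$ consist of all bins that ever receive an exceptional draw, together with the part of each bin outside the convex hull of its first $n_0$ stack locations. Its length satisfies

$$
\mathrm E|\mathcal B|\le KS\kappa\beta+\frac2{n_0+1}\le CKS^{-1/18}.
$$

By (14) and the Cauchy–Schwarz inequality, $\mathrm E\int_{\mathcal B}\Xi\le CK\sigma S^{-1/36}$.

Let $T_{J,n}$ be the trapezoid integral of the first $n$ noises in the stack of $J$, over the convex hull of their locations. Uniform spacings have second moments at most $2\beta^2/n^2$, so $\mathrm ET_{J,n}^2\le C\sigma^2\beta^2/n$.

Adding one point changes at most three trapezoid weights, each by at most the sum of the two spacings adjacent to the new point. Its rank is independent of the order statistics, so $\mathrm E(T_{J,n+1}-T_{J,n})^2\le C\sigma^2\beta^2/n^2$. Using Cauchy–Schwarz again,

$$
\mathrm E\sup_{n\ge n_0}T_{J,n}^2\le\mathrm ET_{J,n_0}^2+\sum_{n\ge n_0}\mathrm E|T_{J,n+1}^2-T_{J,n}^2|\le C\sigma^2\beta^2n_0^{-1/2}.
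$$

Define

$$
R=\int_{\mathcal B}\Xi+\sum_J\sup_{n\ge n_0}|T_{J,n}|+2L\beta+2\kappa .
$$

There are $1/\beta$ bins, so the preceding bounds give

$$
\mathrm ER\le CKL(1+\sigma)S^{-1/72}. \tag{16}
$$

We claim that on $\mathcal G$, for every interval $A$ and every $1\le k\le K$,

$$
\Big|\int_{A\cap F_k}r_k'\Big|\le R. \tag{17}
$$

The at most two partial bins contribute at most $2\kappa$. On the complete bins, the interpolation error (7) contributes at most $2L\beta$ in total. In a complete bin without exceptional draws, the points of $\mathcal C_k$ are the first $n\ge n_0$ entries of the stack. The integral of $\Pi_k\xi$ over that bin is then $T_{J,n}$ plus an integral over a subset of $\mathcal B$. All other complete bins lie in $\mathcal B$. This proves (17).

### D.2. Growth of the well-sampled region

Work on the event $\mathcal G\cap\{R<\epsilon\}$. If $F_K=[0,1]$, then (17) gives $\|r_K\|<\epsilon$. Suppose instead that $F_K\ne[0,1]$, and fix $1\le k\le K-1$.

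Every bin meeting $\{p_{k+1}\ge e^{-h}\}$ has probability at least $\beta e^{-h-\kappa}\ge2n_0/S$, so it lies in $F_{k+1}$. Since $F_{k+1}\ne[0,1]$, the continuous density $p_{k+1}$ is below $e^{-h}$ somewhere. Its maximum is at least one. There is thus an interval inside $F_{k+1}$ over which $r_k$ changes by at least $h$. By (13) and (17),

$$
\frac h2\le h-R\le\int_{F_{k+1}\setminus F_k}\{2L\operatorname{dist}(t,\mathcal C_k)+\Xi(t)\}\,dt. \tag{18}
$$

Call $k$ a *jump* if $F_{k+1}\setminus F_k$ contains a point $t_k$ at distance more than $5/K$ from $\mathcal C_k$. Such a point is within $\beta\le1/K$ of $\mathcal C_{k+1}$. The points belonging to different jumps are therefore more than $4/K$ apart, so there are at most $K/4+1$ jumps. Since $K\ge8$, at least $K/2$ of the indices $1,\dots,K-1$ are not jumps.

The sets $F_{k+1}\setminus F_k$ are disjoint. Summing (18) over the indices that are not jumps gives

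$$
\frac{Kh}4\le\frac{10L}K+\int_0^1\Xi .
$$

The hypothesis $K^2\log S\ge1440L$ is equivalent to $10L/K\le Kh/8$. It follows that $\int_0^1\Xi\ge Kh/8$, which by (14) has probability at most $128\sigma^2/(Kh^2)$. Adding (15) and the bound $\Pr(R\ge\epsilon)\le\mathrm ER/\epsilon$ from (16) proves (6). □
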